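# An elementary convergence proof for conic relaxations of cone-convex polynomial programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chuong and Jeyakumar proved that their conic linear programming relaxations converge to the optimal value of every feasible cone-convex polynomial program with a coercive objective. We give a short self-contained proof under the same hypotheses. It needs no separation theorem and none of the Positivstellensätze of Putinar, Schmüdgen or Krivine–Stengle. The only positivity theorem used is Pólya's, whose short proof is included. The same argument gives finite convergence when, in addition, there is a Karush–Kuhn–Tucker point at which the Lagrangian has a positive definite Hessian.

**Keywords:** Cone-convex polynomial program; Conic relaxation; Sum of squares; Pólya's theorem

## 1. Introduction

We study the program

$$\inf_{x\in\mathbb{R}^n}\{f(x)\mid G(x)\in -K\}. \tag{P}$$

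Here $f$ is a convex polynomial and $K\subset\mathbb{R}^m$ is a closed convex cone. The polynomial map $G=(G_1,\dots,G_m)$ is $K$-convex, that is,

$$\theta G(x)+(1-\theta)G(y)-G(\theta x+(1-\theta)y)\in K\qquad(x,y\in\mathbb{R}^n,\ 0\le\theta\le1).$$

Suitable choices of $K$ give convex programs with inequality, semidefinite or $p$th-order cone constraints.

Following work of Jeyakumar, Pham and Li [7] on the case $K=\mathbb{R}^m_+$, Chuong and Jeyakumar [4] introduced relaxations of (P) in which the constraint has a constant multiplier. Their main theorem [4, Theorem 2.3] says that the relaxed values converge to the optimal value when (P) is feasible and $f$ is coercive. Strong separation supplies an approximate multiplier. Putinar's Positivstellensatz [13] then places the shifted Lagrangian in the quadratic module generated by $\tau-f$, where $\tau$ is an upper bound on the optimal value.

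Most of the difficulty lies in this last citation. Putinar's theorem has elementary proofs once the module is known to contain a *ball polynomial* $R-\|x\|^2$. Here one starts only from the compactness of $\{f\le\tau\}$, and passing from compactness to a ball polynomial is the hard part of Schmüdgen's theorem [15]. The simplest proofs that we know [1,3,17] make this passage through the Krivine–Stengle Positivstellensatz, which rests on the theory of real closed fields and Tarski's transfer principle. Schulze [17, Proposition 3.5] avoids it, by way of Habicht's theorem [5], when the leading form of $f$ is positive definite. That condition already fails for $f=x_1^4+x_2^2$; see [17, Remark 3.6].

Our observation is that convexity, which [4] uses to find the multiplier, also removes the algebraic difficulty. Every coercive convex polynomial has a positive definite leading part for suitable coordinates and weights. Pólya's theorem therefore applies on each orthant, and a few polynomial identities turn the resulting certificates into a ball polynomial. The multiplier is obtained by minimizing a quadratic penalty. Thus the entire proof, including the part that [4] delegates to the literature, needs only calculus, compactness and polynomial arithmetic. The individual devices have precedents, which we credit where they occur. Our contribution is their combination into a proof that needs no real algebraic geometry.

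Section 2 proves asymptotic convergence. Section 3, which is not needed for that proof, applies the same method to finite convergence.

## 2. Asymptotic convergence of the relaxations

**Well-posedness.** As in [4], (P) is called *well-posed* when it has a feasible point and $f(x)\to+\infty$ as $\|x\|\to\infty$. Its optimal value $f^*$ is then attained.

Write $K^*:=\{\lambda\in\mathbb{R}^m\mid\langle\lambda,z\rangle\ge0\text{ for all }z\in K\}$. For $\lambda\in K^*$, the polynomial $\langle\lambda,G\rangle$ is convex. We first construct a multiplier by the classical penalty method (cf. [10]).

**Lemma 2.1** (*Approximate Multiplier*). *If (P) is well-posed and $t<f^*$, then $f+\langle\lambda,G\rangle>t$ on $\mathbb{R}^n$ for some $\lambda\in K^*$.*

**Proof.** The compact set $\{f\le t\}$ has no feasible point, so on it the distance from $G(x)$ to $-K$ is bounded away from zero. Hence, for a large $\rho>0$,

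$$\Phi(x,z):=f(x)+\rho\|G(x)+z\|^2>t\qquad\text{on }\mathbb{R}^n\times K.$$

The sublevel sets of $\Phi$ in $\mathbb{R}^n\times K$ are compact, so there is a minimizer $(x^0,z^0)$. Put $\lambda:=2\rho(G(x^0)+z^0)$ and $L:=f+\langle\lambda,G\rangle$.

Varying $z^0$ to $z^0+sz$, with $z\in K$ and $s\ge0$, gives $\lambda\in K^*$. Varying it to $(1\pm s)z^0$ gives $\langle\lambda,z^0\rangle=0$. Varying $x^0$ gives $\nabla L(x^0)=0$. Since $L$ is convex, for every $x$ we have

$$L(x)\ge L(x^0)=f(x^0)+2\rho\|G(x^0)+z^0\|^2\ge\Phi(x^0,z^0)>t.\qquad\square$$

Let $\Sigma_n$ be the set of sums of squares in $\mathbb{R}[x]$. For $g\in\mathbb{R}[x]$, put

$$\mathbf{M}(g):=\Sigma_n+g\,\Sigma_n .$$

This set is closed under addition and multiplication. Let $\Delta:=\{y\in\mathbb{R}^{n+1}_+\mid y_0+\dots+y_n=1\}$. The next two lemmas are known; see [11] for the first, and [12] and [17, Example 3.3] for the second. We include their standard proofs.

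**Lemma 2.2** (*Pólya's Theorem*). *If a form $F(y_0,\dots,y_n)$ is positive on $\Delta$, then for large $N$ all coefficients of the form $(y_0+\dots+y_n)^NF$ are positive.*

**Proof.** Write $F=\sum_{|\beta|=d}c_\beta y^\beta$, and put

$$\eta:=\frac1{N+d},\qquad F_\eta(y):=\sum_{|\beta|=d} c_\beta\prod_{i=0}^n\ \prod_{0\le j<\beta_i}(y_i-j\eta).$$

By the multinomial theorem, the coefficient of $y^\alpha$, where $|\alpha|=N+d$, equals $N!\,\eta^{-d}F_\eta(\eta\alpha)/\alpha!$. Now $\eta\alpha\in\Delta$, and $F_\eta\to F$ uniformly on $\Delta$ as $N\to\infty$. $\square$

**Lemma 2.3** (*Certificates from a Ball Polynomial*). *If $R-\|x\|^2\in\mathbf{M}(g)$ with $R>0$, then there is a simplex $S\subset\mathbb{R}^n$ such that $\mathbf{M}(g)$ contains every polynomial that is positive on $S$.*

**Proof.** With $c:=(R+1)/2$ we have

$$2(c\pm x_i)=(R-\|x\|^2)+(1\pm x_i)^2+\sum_{j\ne i}x_j^2\in\mathbf{M}(g).$$

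So $\mathbf{M}(g)$ contains

$$\ell_0:=\sum_{i=1}^n\frac{c-x_i}{2nc},\qquad \ell_i:=\frac{c+x_i}{2nc}\quad(1\le i\le n).$$

These functions sum to $1$ and are the barycentric coordinates of a simplex $S$. Any polynomial $p$ can therefore be written as $F(\ell_0,\dots,\ell_n)$ with $F$ a form. If $p>0$ on $S$, then $F>0$ on $\Delta$. By Lemma 2.2, $p=(\ell_0+\dots+\ell_n)^NF(\ell)$ is then a positive combination of products of the $\ell_i$. $\square$

It remains to find a ball polynomial in $\mathbf{M}(\tau-f)$. Given weights $w_1,\dots,w_n$, the *weight* of a monomial $x^\alpha$ is $\sum_iw_i\alpha_i$. The following lemma is a real counterpart of Zimmer's multi-type at infinity [18, Proposition 12.1]; a local analogue is due to Schulz [16]. For $f=x_1^4+x_2^2$, it holds with $w=(1,2)$ and $D=4$.

**Lemma 2.4** (*Weighted Leading Part*). *Let $f$ be a coercive convex polynomial. After a linear change of coordinates, there are positive integers $D$ and $w_1,\dots,w_n\le D$ such that $f$ has no monomial of weight above $D$, and its part $h$ of weight $D$ is positive on $\mathbb{R}^n\setminus\{0\}$.*

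**Proof.** For $v\ne0$, let $d(v)\ge1$ be the degree of $s\mapsto f(sv)$. The inequalities

$$\min f\le f(s(v+v'))\le\tfrac12f(2sv)+\tfrac12f(2sv')$$

show that the nested sets $V_j:=\{0\}\cup\{v\ne0\mid d(v)\le j\}$ are subspaces. Extend a basis of $V_1$ to one of $V_2$, and so on, and use the resulting basis $e_1,\dots,e_n$ of $\mathbb{R}^n$ for coordinates. Then

$$d(v)=\max\{d(e_i)\mid v_i\ne0\}.\tag{2.1}$$

Let $D$ be a common multiple of the $d(e_i)$. Put $w_i:=D/d(e_i)$ and $\delta_sx:=(s^{w_1}x_1,\dots,s^{w_n}x_n)$. For each $x$, convexity gives

$$\min f\le f(\delta_sx)\le\frac1n\sum_{i=1}^nf(ns^{w_i}x_ie_i)=O(s^D)\qquad(s\to+\infty).$$

Thus $f$ has no monomial of weight above $D$, and $h(x)=\lim_{s\to+\infty}s^{-D}f(\delta_sx)$ is convex and nonnegative, with $h(0)=0$.

Suppose that $h(x)=0$ for some $x\ne0$, and let $\omega:=\max\{w_i\mid x_i\ne0\}$. As $s\to+\infty$, the point $s^{-\omega}\delta_sx$ tends to a vector $v\ne0$ whose nonzero coordinates all have weight $\omega$. For $s\ge1$,

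$$0\le h(s^{-\omega}\delta_sx)\le s^{-\omega}h(\delta_sx)=s^{D-\omega}h(x)=0,$$

so $h(v)=0$. But $d(v)=D/\omega$ by (2.1). Hence $f(\delta_sv)=f(s^\omega v)$ has degree exactly $D$ in $s$, and its leading coefficient $h(v)$ is nonzero. This is a contradiction. $\square$

The next lemma is the step that replaces the Krivine–Stengle theorem. Its proof applies Pólya's theorem with weights (see [2] for more general sparse versions). It then uses a standard identity from the theory of preorderings (cf. [9]) and ends with Wörmann's trick ([3]; see also [1, Lemma 9]).

**Lemma 2.5** (*Existence of a Ball Polynomial*). *Let $f$ be a coercive convex polynomial, written in the coordinates of Lemma 2.4, and let $\tau\in\mathbb{R}$. Then $R'-\|x\|^2\in\mathbf{M}(\tau-f)$ for some $R'>0$.*

**Proof.** For an $R>0$ to be chosen, put

$$r:=R-\|x\|^2,\qquad q:=r-(\tau-f)^3.$$

The monomials of $r$ have weight at most $2D$. So the part of $q$ of highest weight is $h^3$, which has weight $3D$.

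[*A certificate on each orthant.*] For $\varepsilon\in\{\pm1\}^n$, consider the form

$$y_0^{3D}\,q\big(\varepsilon_1(y_1/y_0)^{w_1},\dots,\varepsilon_n(y_n/y_0)^{w_n}\big).$$

On the face $y_0=0$ of $\Delta$ it equals $h(\varepsilon_1y_1^{w_1},\dots,\varepsilon_ny_n^{w_n})^3>0$, and $R$ enters it only through the term $Ry_0^{3D}$. By compactness, we can fix $R$ so large that all $2^n$ forms are positive on $\Delta$. Apply Lemma 2.2 and set $y_0=1$. For some $N$, the product

$$(1+y_1+\dots+y_n)^N\,q(\varepsilon_1y_1^{w_1},\dots,\varepsilon_ny_n^{w_n})$$

has nonnegative coefficients and a positive constant term.

In the first factor, keep only the terms that are monomials in $y_1^{w_1},\dots,y_n^{w_n}$. The second factor has only such terms, so the effect on the product is to keep exactly its terms of this kind. Now replace each $y_i^{w_i}$ by $\varepsilon_ix_i$ and divide by the constant term of the product. We obtain

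$$A_\varepsilon\,q=1+B_\varepsilon,\tag{2.2}$$

where $A_\varepsilon$ and $B_\varepsilon$ are polynomials in $\varepsilon_1x_1,\dots,\varepsilon_nx_n$ with nonnegative coefficients.

[*Removing the signs.*] Put $T_0:=\mathbf{M}(-q)$ and $T_j:=T_{j-1}+\varepsilon_jx_jT_{j-1}$. Each $T_j$ contains $\Sigma_n$, is closed under addition and multiplication, and depends only on the signs $\varepsilon_1,\dots,\varepsilon_j$. By (2.2), $-1\in T_n$ for every choice of signs.

Fix $\varepsilon_1,\dots,\varepsilon_{j-1}$ and suppose that $-1\in T_j$ for both values of $\varepsilon_j$. Then $1+a=-x_jb$ and $1+a'=x_jb'$ with $a,a',b,b'\in T_{j-1}$. Multiplying these equations gives

$$-1=a+a'+aa'+x_j^2bb'\in T_{j-1}.$$

By downward induction, $-1\in T_0$. That is, there are $\sigma,\sigma'\in\Sigma_n$ with $u:=1+\sigma=\sigma'q$.

[*Removing the denominator.*] Write $\mathbf{M}:=\mathbf{M}(\tau-f)$. Both $u$ and $ur=\sigma'q^2+u(\tau-f)^3$ lie in $\mathbf{M}$, so $u\,\mathbf{M}(r)\subset\mathbf{M}$. Lemma 2.3 with $g=r$ gives $C-u\in\mathbf{M}(r)$ for a large constant $C>0$. Hence

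$$C(C-u)=u(C-u)+(C-u)^2\in\mathbf{M},$$

and therefore

$$RC-\|x\|^2=R(C-u)+ur+\sigma\|x\|^2\in\mathbf{M}.\qquad\square$$

**The relaxation problems.** Fix a feasible point $\hat x$ of (P) and a number $\tau\ge f(\hat x)$. Following [4], for $k\ge\max_i\deg G_i$ let

$$\mathbf{M}_k:=\{\sigma_0+\sigma_1(\tau-f)\mid\sigma_0,\sigma_1\in\Sigma_n,\ \deg\sigma_0\le k,\ \deg(\sigma_1f)\le k\}.$$

With the convention $\sup\emptyset=-\infty$, the $k$th relaxation has the value

$$f_k^*:=\sup_{t\in\mathbb{R},\,\lambda\in K^*}\{t\mid f+\langle\lambda,G\rangle-t\in\mathbf{M}_k\}.\tag{P$_k$}$$

**Theorem 2.6** (*Asymptotic Convergence* [4, Theorem 2.3]). *If (P) is well-posed and $\bar x$ is an optimal solution, then $\lim_{k\to\infty}f_k^*=f(\bar x)$.*

**Proof.** Let $(t,\lambda)$ be feasible for (P$_k$). Since $f(\bar x)\le\tau$, every member of $\mathbf{M}_k$ is nonnegative at $\bar x$. Thus

$$t\le f(\bar x)+\langle\lambda,G(\bar x)\rangle\le f(\bar x),$$

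and so $f_k^*\le f(\bar x)$.

Conversely, let $t<f(\bar x)$. Lemma 2.1 gives $\lambda\in K^*$ such that $p:=f+\langle\lambda,G\rangle-t$ is positive on $\mathbb{R}^n$. Linear changes of coordinates preserve sums of squares, so Lemmas 2.5 and 2.3 give $p\in\mathbf{M}(\tau-f)$. For all large $k$ we then have $p\in\mathbf{M}_k$, and hence $f_k^*\ge t$. $\square$

## 3. Finite convergence of the relaxations

Finite convergence is obtained in [4, Section 3] under a further qualification condition; see also [7, Section 3]. Here we assume directly that a Karush–Kuhn–Tucker multiplier exists and that the Hessian of the Lagrangian is positive definite. We use Taylor's formula in the manner of Helton and Nie [6] and Lasserre [8], together with the matrix form of Pólya's theorem due to Scherer and Hol [14].

**Theorem 3.1** (*Finite Convergence*). *Let (P) be well-posed, with optimal solution $\bar x$. Suppose that for some $\lambda\in K^*$, the Lagrangian $L:=f+\langle\lambda,G\rangle$ satisfies*

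$$\langle\lambda,G(\bar x)\rangle=0,\qquad\nabla L(\bar x)=0,\qquad\nabla^2L(\bar x)\succ0.$$

*Then, for all large $k$, $f_k^*=f(\bar x)$ and the supremum in (P$_k$) is attained.*

The Hessian condition holds, in particular, when $\nabla^2f(\bar x)\succ0$.

**Proof.** Taylor's formula gives

$$L(x)-f(\bar x)=(x-\bar x)^{T}H(x)(x-\bar x),\qquad H(x):=\int_0^1(1-s)\,\nabla^2L\big(\bar x+s(x-\bar x)\big)\,ds.$$

The integrand is positive semidefinite, and positive definite near $s=0$. So the polynomial matrix $H(x)$ is positive definite for every $x$.

Work in the coordinates of Lemma 2.4. By Lemma 2.5, the proof of Lemma 2.3 supplies barycentric coordinates $\ell_0,\dots,\ell_n\in\mathbf{M}(\tau-f)$. Write $H=F(\ell)$, where $F$ is a form with symmetric matrix coefficients. The proof of Lemma 2.2 applies to $F$ unchanged, with "positive" read as "positive definite". It gives a finite sum $H=\sum_\alpha\ell^\alpha H_\alpha$ with constant matrices $H_\alpha\succ0$.

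Each $(x-\bar x)^TH_\alpha(x-\bar x)$ is a sum of squares, so $L-f(\bar x)\in\mathbf{M}(\tau-f)$. Hence $(f(\bar x),\lambda)$ is feasible for (P$_k$) for all large $k$. It is optimal because $f_k^*\le f(\bar x)$. $\square$

## References

Where an arXiv identifier is given, statement numbers refer to the arXiv version.

[1] G. Averkov, Constructive proofs of some Positivstellensätze for compact semialgebraic subsets of $\mathbb{R}^d$, J. Optim. Theory Appl. 158 (2013) 410–418; arXiv:1201.4066.

[2] L. Baldi, R. Sinn, M.L. Telek, J. Weigert, Toric extensions of Pólya's theorem, arXiv:2511.07342 (2025).

[3] R. Berr, T. Wörmann, Positive polynomials on compact sets, Manuscripta Math. 104 (2001) 135–143.

[4] T.D. Chuong, V. Jeyakumar, Convergent conic linear programming relaxations for cone convex polynomial programs, Oper. Res. Lett. 45 (2017) 220–226.

[5] W. Habicht, Über die Zerlegung strikte definiter Formen in Quadrate, Comment. Math. Helv. 12 (1940) 317–322.

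[6] J.W. Helton, J. Nie, Semidefinite representation of convex sets, Math. Program. 122 (2010) 21–64.

[7] V. Jeyakumar, T.S. Pham, G. Li, Convergence of the Lasserre hierarchy of SDP relaxations for convex polynomial programs without compactness, Oper. Res. Lett. 42 (2014) 34–40; arXiv:1306.6419.

[8] J.B. Lasserre, Convexity in semialgebraic geometry and polynomial optimization, SIAM J. Optim. 19 (2009) 1995–2014.

[9] M. Marshall, Positive Polynomials and Sums of Squares, American Mathematical Society, Providence, RI, 2008.

[10] E.J. McShane, The Lagrange multiplier rule, Amer. Math. Monthly 80 (1973) 922–925.

[11] G. Pólya, Über positive Darstellung von Polynomen, Vierteljschr. Naturforsch. Ges. Zürich 73 (1928) 141–145.

[12] V. Powers, B. Reznick, A new bound for Pólya's theorem with applications to polynomials positive on polyhedra, J. Pure Appl. Algebra 164 (2001) 221–229.

[13] M. Putinar, Positive polynomials on compact semi-algebraic sets, Indiana Univ. Math. J. 42 (1993) 969–984.

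[14] C.W. Scherer, C.W.J. Hol, Matrix sum-of-squares relaxations for robust semi-definite programs, Math. Program. 107 (2006) 189–211.

[15] K. Schmüdgen, The $K$-moment problem for compact semi-algebraic sets, Math. Ann. 289 (1991) 203–206.

[16] H. Schulz, Convex hypersurfaces of finite type and the asymptotics of their Fourier transforms, Indiana Univ. Math. J. 40 (1991) 1267–1275.

[17] C. Schulze, Schmüdgen's theorem and results of positivity, arXiv:1411.4446 (2014).

[18] A.M. Zimmer, Gromov hyperbolicity and the Kobayashi metric on convex domains of finite type, Math. Ann. 365 (2016) 1425–1498; arXiv:1405.2858.
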